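\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{An anchored hybrid proximal point algorithm with optimal complexity on arbitrary Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider convex minimization on a Hadamard manifold when the proximal subproblems are solved only up to a fixed relative error $\sigma<1$. The existing hybrid methods for this model need either Busemann subgradients or convex half-spaces, and their bound on the subgradient norm after $N$ subproblems is $O(N^{-1/2})$. We show that neither assumption is needed. For every proper lower semicontinuous convex function with a minimizer, on every Hadamard manifold, our algorithm generates a sequence that converges to a solution. With constant proximal parameters, the subgradient norm and the optimality gap are $O(N^{-1})$. When Busemann subgradients are available, both rates become $O(N^{-2})$ and the sequence still converges. The constants are independent of curvature and dimension, and the usual condition $\sum\mu_k^{-2}=+\infty$ on the proximal parameters is weakened to $\sum\mu_k^{-1}=+\infty$ and $\sum\mu_k^{-1/2}=+\infty$, respectively. For deterministic methods, we prove matching lower bounds in both cases and for every sequence of parameters.

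\noindent\textbf{keywords:} Hadamard manifolds, proximal point algorithm, relative error, Busemann subdifferential, iteration complexity
\end{abstract}

\section{Introduction}

This paper is concerned with the problem
\begin{equation}\label{eq:problem}
\min_{p\in\M} f(p),
\end{equation}
where $\M$ is a finite dimensional Hadamard manifold and $f\colon\M\to\R\cup\{+\infty\}$ is proper, lower semicontinuous (lsc) and geodesically convex. The solution set $S^*$ is assumed to be nonempty, and $f^*$ denotes the optimal value. No lower bound on the curvature is imposed.

The proximal point algorithm \cite{Martinet,Rockafellar} was brought to Hadamard manifolds in \cite{FO} and to Hadamard spaces in \cite{Bacak13}. Its subproblems can seldom be solved exactly, so it matters how large an error can be tolerated. In Hilbert spaces, Solodov and Svaiter \cite{SS} showed that any fixed relative error $\sigma<1$ is acceptable, provided that each inexact step is followed by a projection onto a half-space containing the solutions. On a manifold, the corresponding set $\{x:\langle v,\log_qx\rangle\le0\}$ is in general not convex, and their argument breaks down.

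D\'iaz Mill\'an, Ferreira, Louzeiro and Ugon \cite{DFLU} overcame this obstacle by projecting onto horospheres. Their main theorem states that the resulting sequence converges to a solution if $\sigma<1$ and the proximal parameters satisfy $\sum\mu_k^{-2}=+\infty$. For constant parameters, they also bound the smallest residual among the first $N$ iterations by $O(N^{-1/2})$. The price is that every subproblem must deliver a Busemann subgradient in the sense of \cite{GLLN,CK}. This is a real restriction: as shown in \cite[Section~4]{DFLU}, already a sum of two distance functions on hyperbolic space can have points with no such subgradient.

We keep the subproblem and the error criterion of \cite{DFLU} and change the outer update. In place of a projection, we take a geodesic step toward an anchor point, and the anchor is revised by a backtracking rule. This removes the Busemann hypothesis from the convergence theorem. It also identifies what that hypothesis is good for: it improves the best possible curvature independent rate from $N^{-1}$ to $N^{-2}$.

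Subsection~\ref{sec:contrib} compares these results with earlier work. Section~\ref{sec:basic} collects the geometric tools, and Section~\ref{sec:oracle} studies a single inexact subproblem. Section~\ref{sec:routines} constructs two local routines, one for each kind of subgradient. Section~\ref{sec:main} presents the algorithm, the main theorem and the lower bounds. Section~\ref{sec:concl} lists some remaining questions.

\subsection{Contributions and relation to earlier work}\label{sec:contrib}

Let $p_0$ be the starting point and $R:=d(p_0,S^*)$. For every $\sigma\in[0,1)$ we prove the following, with a constant $C_\sigma$ that depends on $\sigma$ alone.

\begin{itemize}
\item With ordinary subgradients, after $N$ subproblems the algorithm reports a point $\hat q_N$ and a vector $\hat v_N\in\partial f(\hat q_N)$ such that
\[
\|\hat v_N\|\le\frac{C_\sigma R}{\sum_{k=1}^N\mu_k^{-1}},\qquad
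f(\hat q_N)-f^*\le\frac{C_\sigma R^2}{\sum_{k=1}^N\mu_k^{-1}}.
\]
If $\sum\mu_k^{-1}=+\infty$, the whole sequence of iterates converges to a solution (Theorem~\ref{th:main} with $\nu=1$).

\item With Busemann subgradients, that is, in the setting of \cite{DFLU}, the denominators become $(\sum_{k=1}^N\mu_k^{-1/2})^2$, and $\sum\mu_k^{-1/2}=+\infty$ suffices for convergence (Theorem~\ref{th:main} with $\nu=2$).

\item Up to the value of $C_\sigma$, no deterministic method improves any of these four bounds uniformly over Hadamard manifolds (Theorem~\ref{th:lower}).
\end{itemize}
The algorithm does not use $R$, function values or curvature bounds.

Apart from \cite{DFLU}, the closest work is that of Louzeiro, Serra and Vieira \cite{LSV}, who treat ordinary subgradients in two ways. On arbitrary Hadamard manifolds they require summable tolerances $\sigma_k$. For a fixed tolerance they require the half-spaces to be convex, which holds on surfaces and in constant curvature. In both cases they assume $\sum\mu_k^{-2}=+\infty$ and obtain the rate $O(N^{-1/2})$ for the subgradient norm. Mart\'inez-Rubio, Roux and Pokutta \cite{MRP} obtain $O(N^{-1})$ for function values with tolerances of order $1/k$. To our knowledge, Theorem~\ref{th:main} is the first convergence result that allows a fixed $\sigma<1$, an arbitrary convex function and an arbitrary Hadamard manifold at the same time.

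Acceleration of \emph{function values} by means of Busemann minorants is known. It is due to Criscitiello and Kim \cite{CK} for gradient steps and to Han \cite{Han} for proximal steps with relative error, following the Euclidean schemes of \cite{Guler,MS}. Lemma~\ref{le:stage} adapts their estimate. For the subgradient norm, estimates of this type give $O(N^{-3/2})$; see \cite{MS}. We reach $O(N^{-2})$ through a sequence of increasingly strong regularizations, an idea that comes from smooth Euclidean optimization \cite{Nesterov12,AllenZhu,LOZ}. The new difficulty is that the error is relative to a subgradient of $f$, so it does not vanish at the minimizer of the regularized function. Some change in the outer update of \cite{DFLU} is unavoidable here, because for $\sigma=0$ that method is the proximal point algorithm, whose worst case rate is of order $N^{-1}$ \cite{GY}.

The step toward an anchor goes back to Halpern \cite{Halpern}, and the comparison point in Proposition~\ref{pr:anchor} is used as in \cite{Nesterov13}. The convergence proof for the backtracking rule follows the pattern of the finite injury arguments of computability theory \cite{Soare}. The lower bounds use the resisting oracle technique of \cite{NY}. The Euclidean one is a variant of a classical construction and is included for completeness; for function values see also \cite{JDR}. The hyperbolic one is in the spirit of the first order lower bounds of \cite{HM,CB}, and the idea of perturbing a distance function by distances to convex sets is taken from \cite{CB}.

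\section{Basic facts about Hadamard manifolds and Busemann functions}\label{sec:basic}

This section fixes the notation and recalls the results that we use without proof. For $x,y\in\M$ and $t\in[0,1]$, we write $\gamma(x,y;t):=\exp_x(t\log_xy)$. We adopt the convention $0\cdot(+\infty)=0$. Closed bounded subsets of $\M$ are compact, and the distance to a closed convex set is a convex function, as is its square. Moreover, for all $q,x,y\in\M$ and $t\in[0,1]$,
\begin{equation}\label{eq:comparison}
\|\log_qx-\log_qy\|\le d(x,y),\qquad
d\big(\gamma(q,x;t),\gamma(q,y;t)\big)\le t\,d(x,y);
\end{equation}
see \cite{BH,Sakai}. A vector $v\in T_q\M$ belongs to $\partial f(q)$ if $f(q)<+\infty$ and $f(x)\ge f(q)+\langle v,\log_qx\rangle$ for all $x\in\M$. For the next lemma, see \cite[Section~2.2]{Bacak14} and \cite{FO}.

\begin{lemma}\label{le:prox}
Let $h\colon\M\to\R\cup\{+\infty\}$ be proper, lsc and convex, and let $z\in\M$. Then $h+\frac12d^2(\cdot,z)$ has a unique minimizer $z^+=:J_h(z)$. It satisfies $\log_{z^+}z\in\partial h(z^+)$ and
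\begin{equation}\label{eq:prox}
h(z^+)+\tfrac12d^2(z^+,z)+\tfrac12d^2(z^+,x)\le h(x)+\tfrac12d^2(z,x),\qquad\forall x\in\M.
\end{equation}
\end{lemma}

For $0\ne v\in T_q\M$, consider the Busemann function
\[
b(x)=B_{q,-v}(x):=\lim_{t\to+\infty}\big(d(x,\exp_q(-tv))-t\|v\|\big).
\]
It is convex and continuously differentiable, and $\|\grad b\|\equiv1$. In addition,
\begin{equation}\label{eq:busemann}
\|v\|\,b(x)\ge\langle v,\log_qx\rangle,\qquad
b\big(\exp_x(-t\grad b(x))\big)=b(x)-t
\end{equation}
for all $x\in\M$ and $t\ge0$; see \cite[Sections~3 and~5]{DFLU}. The vector $v$ is a \emph{Busemann subgradient}, written $v\in\partial^bf(q)$, if $f(q)<+\infty$ and $f\ge f(q)+\|v\|B_{q,-v}$ on $\M$. By definition, $0\in\partial^bf(q)$ means $q\in S^*$. By \eqref{eq:busemann} we have $\partial^bf(q)\subseteq\partial f(q)$, and the two sets coincide in Euclidean space.

Since $b$ is $1$-Lipschitz, the function $tb+\frac12d^2(\cdot,y)$ is bounded below by $tb(y)-t^2/2$. By \eqref{eq:busemann}, this value is attained at $z:=\exp_y(-t\grad b(y))$. Hence $z=J_{tb}(y)$, and \eqref{eq:prox} becomes
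\begin{equation}\label{eq:bstep}
tb(y)-\tfrac12t^2+\tfrac12d^2(z,x)\le tb(x)+\tfrac12d^2(y,x),\qquad\forall x\in\M.
\end{equation}

It will be convenient to measure stationarity in metric terms.

\begin{definition}
Let $g\ge0$. A point $w\in\M$ is \emph{$g$-stationary} if $f(w)<+\infty$ and $f(x)\ge f(w)-g\,d(x,w)$ for all $x\in\M$.
\end{definition}

\begin{lemma}\label{le:slope}
Let $c\in\M$, $A>0$ and $c^+:=J_{Af}(c)$.
\begin{enumerate}[(i)]
\item The point $c^+$ is $\big(d(c,c^+)/A\big)$-stationary.
\item If $w$ is $g$-stationary, then $d^2(c,c^+)\le d^2(c,w)+A^2g^2$. In particular, $d(c,c^+)\le d(c,S^*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:prox} and the triangle inequality, for every $x$ we have
\[
A\big(f(c^+)-f(x)\big)\le\tfrac12\big(d^2(c,x)-d^2(c^+,c)-d^2(c^+,x)\big)\le d(c,c^+)\,d(c^+,x),
\]
which is (i). Taking $x=w$ in \eqref{eq:prox} gives
\[
d^2(c,c^+)\le d^2(c,w)+2Ag\,d(c^+,w)-d^2(c^+,w)\le d^2(c,w)+A^2g^2.
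\]
The last claim follows because solutions are $0$-stationary.
\end{proof}

\section{The inexact proximal subproblem}\label{sec:oracle}

Here we describe our only access to $f$ and extract from it the inequalities on which the analysis rests. Fix $\sigma\in[0,1)$ and put $\theta:=1-\sigma\in(0,1]$.

\begin{definition}\label{def:call}
A \emph{call} at $p\in\M$ with parameter $\mu>0$ returns a pair $(q,v)$, the \emph{answer}, such that
\begin{equation}\label{eq:call}
v\in\partial f(q),\qquad \|\mu\log_qp-v\|\le\sigma\max\{\mu\,d(p,q),\|v\|\}.
\end{equation}
It is a \emph{Busemann call} if, in addition, $v\in\partial^bf(q)$. The \emph{step size} of the call is $\lambda:=\theta/\mu$.
\end{definition}

A Busemann call is exactly Step~1 of the algorithm of \cite{DFLU}. An ordinary call always has an answer, for instance $q=J_{f/\mu}(p)$ and $v=\mu\log_qp$. Our upper bounds hold however the answers are chosen.

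\begin{lemma}\label{le:call}
Let $(q,v)$ satisfy \eqref{eq:call}, and set $s:=\|v\|$, $r:=d(p,q)$ and $\beta:=\langle v,\log_qp\rangle$. Then:
\begin{enumerate}[(i)]
\item $\beta\ge\lambda s^2$, \ $\beta\ge\theta rs$, \ $\lambda\beta\ge\theta^2r^2$ \ and \ $\lambda s\ge\theta^2r$;
\item $q$ is $s$-stationary, and $f(x)\ge f(q)+\beta-s\,d(x,p)$ for all $x\in\M$;
\item $\max\{\lambda s,\theta r\}\le d(p,S^*)$;
\item if $w$ is $g$-stationary and $\theta s>2g$, then $\max\{\lambda s,\theta r\}\le3\,d(p,w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M$ be the larger and $m$ the smaller of $\mu r$ and $s$. From \eqref{eq:call} we get $M-m\le\sigma M$, that is, $m\ge\theta M$. Thus $s\ge\theta\mu r$, which is the last inequality in (i). Furthermore,
\[
2\mu\beta=M^2+m^2-\|\mu\log_qp-v\|^2\ge(1+\theta^2-\sigma^2)M^2=2\theta M^2.
\]
The other three inequalities follow, since $M^2$ dominates $s^2$, $\mu rs$ and $\mu^2r^2$.

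The first claim in (ii) is immediate from the subgradient inequality. For the second, write $\langle v,\log_qx\rangle=\beta+\langle v,\log_qx-\log_qp\rangle$ and use \eqref{eq:comparison}.

Taking $x\in S^*$ in (ii) gives $\beta\le s\,d(p,S^*)$. If $s>0$, then (iii) follows from (i). If $s=0$, then $r=0$ by (i), and (iii) is trivial.

Under the assumptions of (iv) we have $g\le s/2$ and $gr\le\beta/2$. Hence (ii) with $x=w$ yields
\[
\beta\le g\,d(w,q)+s\,d(w,p)\le(g+s)\,d(p,w)+gr\le\tfrac32s\,d(p,w)+\tfrac12\beta.
\]
So $\beta\le3s\,d(p,w)$, and we conclude by (i).
\end{proof}

From now on, a sequence $\{\mu_k\}_{k\ge1}$ of positive numbers is given, and the $k$-th call is made with parameter $\mu_k$. If some call returns $v=0$, then $q\in S^*$ and the whole computation ends. \emph{In the analysis of our algorithms we therefore assume that $v\neq0$ in every answer.}

\section{Two local routines}\label{sec:routines}

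In this section we construct two routines that find a small subgradient while staying close to their starting point. The required properties are the following.

\begin{definition}\label{def:local}
Let $\nu\in\{1,2\}$. A \emph{local routine of order $\nu$ with constants $K$ and $L$} receives an anchor $a\in\M$ and a budget $T\ge0$. It makes consecutive calls, the first one at $a$, and on termination it returns one of the answers, $(\hat q,\hat v)$. With $D:=d(a,S^*)$, it satisfies:
\begin{enumerate}[label=(R\arabic*)]
\item in every call, both $p$ and $q$ lie within distance $KD$ of $a$;
\item the sum of $\lambda^{1/\nu}$ over the calls after which the routine continues is at most $T$;
\item $\max\{T^\nu,\lambda\}\,\|\hat v\|\le LD$, where $\lambda$ is the step size of its last call.
\end{enumerate}
\end{definition}

Inside the routines we number the calls locally by $i=1,2,\dots$, and $\lambda_i,s_i,r_i,\beta_i$ denote the quantities of Section~\ref{sec:oracle} for the $i$-th call. Note that $\lambda_i$ is known before the call is made.

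\subsection{A routine for ordinary subgradients}

The first routine moves each approximate proximal point a little toward the anchor.

\begin{algorithm}[H]
\caption{Anchored routine}\label{alg:anchor}
\begin{footnotesize}
\begin{description}
\item[Input:] An anchor $a\in\M$ and a budget $T\ge0$.
\item[Step 0.] Set $q_0:=a$, $\Lambda_0:=0$ and $i\gets1$.
\item[Step 1.] Set $\Lambda_i:=\Lambda_{i-1}+\lambda_i$, $\tau_i:=1-\Lambda_{i-1}^2/\Lambda_i^2$ and $p_i:=\gamma(q_{i-1},a;\tau_i)$. Make a call at $p_i$, with answer $(q_i,v_i)$.

\textbf{Stopping test:} if $\Lambda_i\ge T$, return a pair $(q_l,v_l)$, $1\le l\le i$, with smallest $\|v_l\|$.
\item[Step 2.] Increase $i$ by one and repeat \textbf{Step 1}.
\end{description}
\end{footnotesize}
\end{algorithm}

\begin{proposition}\label{pr:anchor}
Let $D:=d(a,S^*)$. For every index $n\ge1$ reached by Algorithm~\ref{alg:anchor},
\begin{equation}\label{eq:anchor}
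f(q_n)-f^*\le\frac{D^2}{\Lambda_n},\qquad
\min_{1\le i\le n}\|v_i\|\le\frac{2\sqrt3\,D}{\Lambda_n},\qquad
d(q_n,a)\le\frac{2D}{\theta^2}.
\end{equation}
Consequently, it is a local routine of order $1$ with $K=2\theta^{-2}$ and $L=2\sqrt3$.
\end{proposition}

\begin{proof}
Let $p^*$ be the solution nearest to $a$, and put $\delta_i:=f(q_i)-f^*$ and $x_i:=\gamma(q_{i-1},p^*;\tau_i)$. Convexity gives $f(x_i)-f^*\le(1-\tau_i)\delta_{i-1}$, and \eqref{eq:comparison} gives $d(x_i,p_i)\le\tau_iD$. Using Lemma~\ref{le:call}(ii) at $x_i$, together with $\beta_i\ge\lambda_is_i^2$, we obtain
\[
\delta_i+\lambda_is_i^2\le(1-\tau_i)\delta_{i-1}+\tau_is_iD.
\]
Multiply this by $\Lambda_i^2$ and sum over $i$, noting that $(1-\tau_i)\Lambda_i^2=\Lambda_{i-1}^2$ and $\tau_i\Lambda_i^2\le2\lambda_i\Lambda_i$. With $Q_n:=\sum_{i=1}^n\lambda_i\Lambda_i^2s_i^2$, the Cauchy--Schwarz inequality then yields
\[
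\Lambda_n^2\delta_n+Q_n\le2D\sum_{i=1}^n\lambda_i\Lambda_is_i\le2D\sqrt{\Lambda_nQ_n}.
\]
It follows that $\Lambda_n^2\delta_n\le D^2\Lambda_n$ and, since $\delta_n\ge0$, that $Q_n\le4D^2\Lambda_n$. The former is the first bound in \eqref{eq:anchor}. The latter implies the second bound, because
\[
3\sum_{i=1}^n\lambda_i\Lambda_i^2\ge\sum_{i=1}^n(\Lambda_i^3-\Lambda_{i-1}^3)=\Lambda_n^3.
\]

Next, $d(p_i,a)=(1-\tau_i)d(q_{i-1},a)$, and so $\Lambda_i^2d(q_i,a)\le\Lambda_{i-1}^2d(q_{i-1},a)+\Lambda_i^2r_i$. Summing and using $\theta^2r_i\le\lambda_is_i$, we find
\[
\theta^2\Lambda_n^2\,d(q_n,a)\le\sum_{i=1}^n\lambda_i\Lambda_i^2s_i\le\sqrt{\Lambda_n^3Q_n}\le2D\Lambda_n^2.
\]
This is the third bound, and it gives (R1) because $d(p_i,a)\le d(q_{i-1},a)$. Finally, $p_1=a$, the stopping test gives (R2), and (R3) holds because $\Lambda_n\ge\max\{T,\lambda_n\}$ at the last call.
\end{proof}

\subsection{A routine for Busemann subgradients}

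The second routine works in stages. Stage $j$ applies an accelerated scheme to $f+d^2(\cdot,c_j)/(2A_j)$, although the calls concern $f$ alone. The mismatch is harmless as long as $\|v_i\|$ dominates the gradient of the quadratic term. When it no longer does, $v_i$ is already small, and the routine returns it. The index $i$ restarts in each stage.

\begin{algorithm}[H]
\caption{Accelerated Busemann routine}\label{alg:acc}
\begin{footnotesize}
\begin{description}
\item[Input:] An anchor $a\in\M$ and a budget $T\ge0$.
\item[Step 0.] Set $c_0:=a$ and $j\gets0$.
\item[Step 1.] Begin stage $j$: set $A_j:=8^{-j}(T/48)^2$, $q_0:=z_0:=c_j$, $W_0:=0$ and $i\gets1$.
\item[Step 2.] Let $\lambda_i$ be the step size of the next call.

\textbf{First stopping test:} if $\lambda_i\ge A_j$, make this call at $c_j$ and return its answer.
\item[Step 3.] Let $\alpha_i>0$ solve $\alpha_i^2=\lambda_i(W_{i-1}+\alpha_i)$. Set $W_i:=W_{i-1}+\alpha_i$, $\tau_i:=\alpha_i/W_i$ and
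\[
y_i:=\gamma\Big(z_{i-1},c_j;\frac{\alpha_i}{A_j+\alpha_i}\Big),\qquad p_i:=\gamma(q_{i-1},y_i;\tau_i).
\]
Make a Busemann call at $p_i$, with answer $(q_i,v_i)$.

\textbf{Second stopping test:} if $\theta A_j\|v_i\|\le4\,d(q_i,c_j)$, return $(q_i,v_i)$.
\item[Step 4.] Set $z_i:=\exp_{y_i}\big(-\alpha_i\|v_i\|\grad B_{q_i,-v_i}(y_i)\big)$. If $W_i\ge2^{j+7}A_j$, set $c_{j+1}:=q_i$, increase $j$ by one and go to \textbf{Step 1}. Otherwise, increase $i$ by one and go to \textbf{Step 2}.
\end{description}
\end{footnotesize}
\end{algorithm}

We first analyze a single stage.

\begin{lemma}\label{le:stage}
Let $T>0$ and consider a stage of Algorithm~\ref{alg:acc}. Write $c:=c_j$, $A:=A_j$, $w:=J_{Af}(c)$ and $\rho:=d(c,w)$. Every point $p_i$ computed in this stage satisfies $d(p_i,c)\le4\rho/\theta$. For every $i$ that reaches Step~4,
\begin{equation}\label{eq:stage}
d(q_i,c)\le\frac{4\rho}{\theta},\qquad d^2(q_i,w)\le\frac{A\rho^2}{W_i}.
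\end{equation}
\end{lemma}

\begin{proof}
Put $\psi:=d^2(\cdot,c)/(2A)$ and $F:=f+\psi$. By \eqref{eq:prox},
\begin{equation}\label{eq:growth}
F(x)-F(w)\ge\frac{d^2(x,w)}{2A},\qquad\forall x\in\M.
\end{equation}
Define $E_i:=W_i\big(F(q_i)-F(w)\big)+\frac12d^2(z_i,w)$, so that $E_i\ge0$ and $E_0=\rho^2/2$.

Let $i$ reach Step~4. The function $m:=f(q_i)+s_iB_{q_i,-v_i}$ is convex, and $m\le f$ because $v_i\in\partial^bf(q_i)$. The minimizer of $\alpha_i\psi+\frac12d^2(\cdot,z_{i-1})$ lies on the segment from $z_{i-1}$ to $c$, and minimizing along this segment shows that it is $y_i$. Thus \eqref{eq:prox}, and \eqref{eq:bstep} with $t=\alpha_is_i$, give
\begin{align*}
\alpha_i\psi(y_i)+\tfrac12d^2(y_i,w)&\le\alpha_i\psi(w)+\tfrac12d^2(z_{i-1},w),\\
\alpha_im(y_i)-\tfrac12\alpha_i^2s_i^2+\tfrac12d^2(z_i,w)&\le\alpha_if(w)+\tfrac12d^2(y_i,w).
\end{align*}
Convexity of $m+\psi$ along the segment from $q_{i-1}$ to $y_i$ gives
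\[
W_i\,(m+\psi)(p_i)\le W_{i-1}F(q_{i-1})+\alpha_i\,(m+\psi)(y_i).
\]
Adding the three inequalities, we arrive at
\begin{equation}\label{eq:sum}
W_i\big((m+\psi)(p_i)-F(w)\big)-\tfrac12\alpha_i^2s_i^2+\tfrac12d^2(z_i,w)\le E_{i-1}.
\end{equation}
By \eqref{eq:busemann} we have $m(p_i)\ge f(q_i)+\beta_i$, and Lemma~\ref{le:call}(i) gives $\alpha_i^2s_i^2=W_i\lambda_is_i^2\le W_i\beta_i$. Since the second stopping test was not met,
\[
\psi(q_i)-\psi(p_i)\le\frac{d(q_i,c)}{A}\big(d(q_i,c)-d(p_i,c)\big)\le\frac{d(q_i,c)\,r_i}{A}\le\frac{\theta s_ir_i}{4}\le\frac{\beta_i}{4}.
\]
Inserting these three estimates into \eqref{eq:sum} yields
\[
E_i+\tfrac14W_i\beta_i\le E_{i-1}.
\]
Hence $E_i\le\rho^2/2$ and $W_i\beta_i\le2\rho^2$. In view of \eqref{eq:growth}, the first of these implies the second bound in \eqref{eq:stage}. It also implies $d(z_i,w)\le\rho$, so $d(z_i,c)\le2\rho$. Since $\tau_i^2=\lambda_i/W_i$, Lemma~\ref{le:call}(i) further gives $\theta^2r_i^2\le\lambda_i\beta_i\le2\tau_i^2\rho^2$.

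Whenever $p_i$ is computed, all earlier indices of the stage have reached Step~4. Thus $d(y_i,c)\le d(z_{i-1},c)\le2\rho$, and convexity of the distance gives
\[
d(p_i,c)\le(1-\tau_i)\,d(q_{i-1},c)+2\tau_i\rho.
\]
If $i$ also reaches Step~4, adding the bound on $r_i$ gives
\[
d(q_i,c)\le(1-\tau_i)\,d(q_{i-1},c)+\tau_i\big(2+\sqrt2/\theta\big)\rho.
\]
As $q_0=c$ and $2+\sqrt2/\theta\le4/\theta$, the remaining claims follow by induction.
\end{proof}

We now chain the stages together.

\begin{proposition}\label{pr:acc}
Algorithm~\ref{alg:acc} is a local routine of order $2$ with $K=21\,\theta^{-2}$ and $L=4\cdot10^5\,\theta^{-3}$.
\end{proposition}

\begin{proof}
Since $\tau_1=1$ and $y_1=c_0$ in stage $0$, the first call is made at $a$, whether in Step~2 or in Step~3. If $T=0$, it is the only call, and the result follows from Lemma~\ref{le:call}(iii). Let $T>0$. For each stage that is begun, put
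\[
w_j:=J_{A_jf}(c_j),\qquad\rho_j:=d(c_j,w_j),\qquad g_j:=\rho_j/A_j.
\]
By Lemma~\ref{le:slope}, $w_j$ is $g_j$-stationary and $\rho_0\le D$. If stage $j$ is completed, then \eqref{eq:stage} gives $d^2(c_{j+1},w_j)\le2^{-j-7}\rho_j^2$. Lemma~\ref{le:slope}(ii) and $A_j=8A_{j+1}$ then imply
\[
g_{j+1}^2\le\frac{2^{-j-7}\rho_j^2}{A_{j+1}^2}+g_j^2=\big(1+2^{-j-1}\big)g_j^2.
\]
Because $\prod_{j\ge0}(1+2^{-j-1})\le e<4$, we conclude that
\begin{equation}\label{eq:gj}
g_j\le2D/A_0,\qquad\rho_j\le2\cdot8^{-j}D.
\end{equation}

\emph{Proof of (R1).} By Lemma~\ref{le:stage}, the point $c_{j+1}$ and all points at which calls are made in stage $j$ lie within $4\rho_j/\theta$ of $c_j$. By \eqref{eq:gj}, every call is therefore made at a point $p$ with $d(p,a)\le64D/(7\theta)\le10D/\theta$. In particular, $d(p,S^*)\le11D/\theta$, and Lemma~\ref{le:call}(iii) shows that every call satisfies
\begin{equation}\label{eq:every}
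r\le11D/\theta^2,\qquad\lambda s\le11D/\theta.
\end{equation}
Hence $d(q,a)\le21D/\theta^2$.

\emph{Proof of (R2).} We have $\sqrt{W_i}-\sqrt{W_{i-1}}\ge\alpha_i/(2\sqrt{W_i})=\sqrt{\lambda_i}/2$. If index $i$ of stage $j$ reaches Step~3, then $W_{i-1}<2^{j+7}A_j$ and $\lambda_i<A_j$. Therefore
\[
\sum_{l=1}^i\sqrt{\lambda_l}\le2\sqrt{2^{j+7}A_j}+\sqrt{A_j}\le24\cdot2^{-j}\sqrt{A_0}=2^{-j-1}T.
\]
Summing over $j$ gives (R2).

\emph{Proof of (R3).} Let the last call be made at $p$ in stage $j$, with answer $(q,v)$ and associated quantities $\lambda,s,r$. We claim that $s\le76g_j/\theta^3$. This is clear if $\theta s\le2g_j$. Otherwise, Lemma~\ref{le:call}(iv) applies with $w=w_j$, and there are two cases.

If the routine ends by the first test, then $p=c_j$ and $\lambda\ge A_j$, so $s\le3\rho_j/\lambda\le3g_j$.

If it ends by the second test, then $d(p,c_j)\le4\rho_j/\theta$ and $d(p,w_j)\le5\rho_j/\theta$. Hence $r\le15\rho_j/\theta^2$ and $d(q,c_j)\le19\rho_j/\theta^2$. The test itself now gives $s\le76g_j/\theta^3$.

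The claim and \eqref{eq:gj} yield $T^2s\le152\cdot48^2\,D/\theta^3\le LD$. Finally, $\lambda s\le LD$ by \eqref{eq:every}.
\end{proof}

\section{The anchored hybrid proximal point algorithm}\label{sec:main}

In this section we combine runs of a local routine into a convergent method. Property (R1) allows a drift of order $d(a,S^*)$ in each run. If the anchor is kept fixed, this bound does not tend to zero. If the anchor is always replaced by the latest output, nothing guarantees that the drifts are summable. We therefore maintain a list of anchors whose consecutive distances decrease geometrically, and we discard the last anchor when a run from it travels too far.

Choose $\nu=1$ for ordinary calls and $\nu=2$ for Busemann calls. We return to the global numbering: the $k$-th call overall is made at $p_k$, has step size $\lambda_k=\theta/\mu_k$, and returns $(q_k,v_k)$. Put $t_0:=0$ and
\begin{equation}\label{eq:H}
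t_N:=\sum_{k=1}^N\lambda_k^{1/\nu},\qquad H_N:=\Big(\sum_{k=1}^N\mu_k^{-1/\nu}\Big)^{\nu}=\frac{t_N^\nu}{\theta}.
\end{equation}

\begin{algorithm}[H]
\caption{Anchored hybrid proximal point algorithm}\label{alg:main}
\begin{footnotesize}
\begin{description}
\item[Step 0.] Take $p_0\in\M$. Start the list of anchors with $a_0:=p_0$ and set $h\gets0$.
\item[Step 1.] Let $k$ be the number of calls made so far. Run Algorithm~\ref{alg:anchor} if $\nu=1$, or Algorithm~\ref{alg:acc} if $\nu=2$, with anchor $a_h$ and budget $t_k$. Report its output $(\hat q,\hat v)$.

\textbf{Stopping test:} as soon as any call returns an answer $(q,0)$, \textbf{stop} with the solution $q$.
\item[Step 2.] If $h=0$ or $d(\hat q,a_h)\le\frac12d(a_h,a_{h-1})$, append $a_{h+1}:=\hat q$ to the list and set $h\gets h+1$. Otherwise, delete $a_h$ and set $h\gets h-1$.
\item[Step 3.] Return to \textbf{Step 1}.
\end{description}
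\end{footnotesize}
\end{algorithm}

We denote by $(\hat q_N,\hat v_N)$ the output of the last run completed within the first $N$ calls; thus $\hat v_N\in\partial f(\hat q_N)$. The first run has budget $0$ and makes a single call, so this pair is defined for all $N\ge1$.

\subsection{Convergence analysis}

We can now prove the main result. Recall that the algorithm is assumed not to stop at a solution after finitely many calls.

\begin{theorem}\label{th:main}
Let $\sigma\in[0,1)$, let $\{\mu_k\}$ be any sequence of positive numbers, and let $R:=d(p_0,S^*)$. Consider Algorithm~\ref{alg:main} with $\nu=1$ and ordinary calls, or with $\nu=2$ and Busemann calls.
\begin{enumerate}[(i)]
\item There is a constant $C_\sigma$, depending only on $\sigma$, such that
\begin{equation}\label{eq:rates}
\|\hat v_N\|\le\frac{C_\sigma R}{H_N},\qquad f(\hat q_N)-f^*\le\frac{C_\sigma R^2}{H_N},\qquad\forall N\ge1.
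\end{equation}
\item If $\sum_{k\ge1}\mu_k^{-1/\nu}=+\infty$, then $\{p_k\}$ and $\{q_k\}$ converge to one and the same solution of problem~\eqref{eq:problem}. Moreover, $\|\hat v_N\|$ and $f(\hat q_N)-f^*$ are $o(1/H_N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K$ and $L$ be the constants of Proposition~\ref{pr:anchor} or Proposition~\ref{pr:acc}, according to the value of $\nu$. An anchor in position $1$ is the output of a run from $p_0$, so $d(a_1,a_0)\le KR$ by (R1). By Step~2, at any moment the list satisfies $d(a_{l+1},a_l)\le2^{-l}KR$, and hence
\begin{equation}\label{eq:list}
d(a_l,a_{l'})\le2^{1-l}KR,\qquad0\le l\le l'\le h.
\end{equation}
In particular, every anchor $a$ satisfies $d(a,p_0)\le2KR$ and $d(a,S^*)\le(2K+1)R$.

\emph{Proof of (i).} Consider the run that produced $(\hat q_N,\hat v_N)$. Let $T$ be its budget, $n\le N$ the index of its last call, and $D_N$ the distance from its anchor to $S^*$. By (R2) and the choice of the budget,
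\[
t_n\le2T+\lambda_n^{1/\nu}\le3\max\{T,\lambda_n^{1/\nu}\}.
\]
The next run has budget $t_n$ and continues after each of the calls $n+1,\dots,N$. So $t_N\le2t_n$, again by (R2). Now (R3) gives
\begin{equation}\label{eq:vN}
\|\hat v_N\|\le\frac{6^\nu LD_N}{t_N^\nu}=\frac{6^\nu LD_N}{\theta H_N}.
\end{equation}
The point $\hat q_N$ is $\|\hat v_N\|$-stationary, and $d(\hat q_N,S^*)\le(K+1)D_N$ by (R1). Thus
\begin{equation}\label{eq:fN}
f(\hat q_N)-f^*\le(K+1)D_N\|\hat v_N\|.
\end{equation}
Since $D_N\le(2K+1)R$, we obtain \eqref{eq:rates} with $C_\sigma=6^\nu L(K+1)(2K+1)^2/\theta$.

\emph{Proof of (ii).} Now $t_N\to+\infty$, so every run is finite by (R2). Let $u_n$ be the point returned by the $n$-th run. The sequence $\{u_n\}$ is bounded by \eqref{eq:list} and (R1), and $f(u_n)\to f^*$ by (i). Since $f$ is lsc, all its cluster points are solutions. Compactness of closed balls then gives
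\begin{equation}\label{eq:dist}
\lim_{n\to+\infty}d(u_n,S^*)=0.
\end{equation}
We also note that no anchor belongs to $S^*$. Indeed, once a point enters the list, the next call is made at that point, and a call at a solution returns $v=0$ by Lemma~\ref{le:call}(iii).

We claim that each position $l\ge0$ of the list is, from some moment on, occupied by an anchor $\bar a_l$ that is never deleted. This is true for $l=0$. Assume it for the positions $0,\dots,l$, and consider only the runs after $\bar a_l$ has been placed. Whenever position $l+1$ is vacant, the next run starts from $\bar a_l$. As $\bar a_l$ is not deleted, the output of that run fills position $l+1$. It therefore suffices to show that only finitely many deletions occur in this position.

Suppose that $u_n$ is placed in position $l+1$ and is later deleted. Then some run with anchor $u_n$ returns a point $\hat q$ with $d(\hat q,u_n)>\frac12d(u_n,\bar a_l)$. By (R1),
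\[
d(\bar a_l,S^*)\le d(\bar a_l,u_n)+d(u_n,S^*)\le2\,d(\hat q,u_n)+d(u_n,S^*)\le(2K+1)\,d(u_n,S^*).
\]
The left-hand side is positive and independent of $n$. By \eqref{eq:dist}, this can hold for only finitely many $n$, and the claim is proved.

By \eqref{eq:list}, $\{\bar a_l\}$ is a Cauchy sequence, and its limit $\bar p$ satisfies $d(\bar a_l,\bar p)\le2^{1-l}KR$. The points $\bar a_l$ with $l\ge1$ are outputs of distinct runs, so $\bar p\in S^*$ by \eqref{eq:dist}. After $\bar a_l$ has been placed, every run starts from a position $l'\ge l$. By \eqref{eq:list}, its anchor $a$ satisfies
\[
d(a,S^*)\le d(a,\bar p)\le2^{2-l}KR.
\]
By (R1), all points $p_k$ and $q_k$ of such a run lie within $2^{2-l}K(K+1)R$ of $\bar p$. Since $l$ is arbitrary, both sequences converge to $\bar p$. The last display also shows that $D_N\to0$, so the final assertion follows from \eqref{eq:vN} and \eqref{eq:fN}.
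\end{proof}

\begin{remark}
The condition $\sum\mu_k^{-2}=+\infty$ of \cite{DFLU,LSV} implies the condition in (ii) for both values of $\nu$. The converse fails: (ii) allows $\mu_k=k^\nu$. For $\mu_k\equiv\mu$ we have $H_N=N^\nu/\mu$. In that case, by Lemma~\ref{le:call}(i), the call that produced $(\hat q_N,\hat v_N)$ satisfies $d(p_k,q_k)\le C_\sigma R/(\theta N^\nu)$. Thus both residuals that are bounded by $O(N^{-1/2})$ in \cite{DFLU} are $O(N^{-2})$ here, with the same subproblems.
\end{remark}

The concluding section of \cite{DFLU} proposes an extension to Hadamard spaces. Our proofs provide one.

\begin{remark}\label{re:cat}
In a Hadamard space, define an answer as a triple $(q,s,\beta)$ that satisfies items (i) and (ii) of Lemma~\ref{le:call}. For a Busemann call with $s>0$, require also a Busemann function $b$ with $f\ge f(q)+sb$ and $sb(p)\ge\beta$. In Step~4 of Algorithm~\ref{alg:acc}, move from $y_i$ by the distance $\alpha_is_i$ along the ray asymptotic to the one defining $b$. The second inequality in \eqref{eq:comparison}, as well as \eqref{eq:prox} and \eqref{eq:bstep}, remain valid \cite{Bacak14,BH}, and the Riemannian structure was not used elsewhere. Hence Theorem~\ref{th:main}(i), with $s$ in place of $\|v\|$, holds in every Hadamard space. Part (ii) holds whenever closed balls are compact.
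\end{remark}

\subsection{Optimality of the complexity bounds}

We finally show that \eqref{eq:rates} cannot be improved. A \emph{deterministic method} knows $\M$, $p_0$, $\sigma$ and $\mu_1,\dots,\mu_N$. It chooses each $p_k$ as an arbitrary function of the data $(q_i,v_i,f(q_i))$, $i<k$. After $N$ calls it chooses an output $p_{N+1}$ in the same way.

\begin{theorem}\label{th:lower}
Let $\nu\in\{1,2\}$, $\sigma\in[0,1)$, $N\ge1$ and $\mu_1,\dots,\mu_N>0$. Let $\M$ be the hyperbolic space $\mathbb H^{2N+2}$ if $\nu=1$, and $\R^{2N+2}$ if $\nu=2$. For every deterministic method there are a Lipschitz convex function $f$ with $S^*\neq\varnothing$ and $R:=d(p_0,S^*)>0$, and answers satisfying \eqref{eq:call}, with Busemann subgradients if $\nu=2$, such that
\[
\min_{v\in\partial f(p_{N+1})}\|v\|\ge\frac{R}{10\,\theta H_N},\qquad
f(p_{N+1})-f^*\ge\frac{R^2}{50\,\theta H_N}.
\]
\end{theorem}

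\begin{proof}
Put $n:=N+1$ and $t:=t_N$, so that $\theta H_N=t^\nu$. In both cases we identify $\M$ with $\R^{2n}$ in such a way that $p_0=0$, and we write $x\cdot y$ and $|x|$ for the Euclidean product and norm. When the method has chosen $p_k$, $1\le k\le n$, we choose a unit vector $e_k$ orthogonal to $p_1,\dots,p_k$ and $e_1,\dots,e_{k-1}$. This is possible because $2k-1<2n$.

The function $f$ will be defined by $e_1,\dots,e_n$, and the answers will be
\[
q_k=J_{\lambda_kf}(p_k),\qquad v_k=\lambda_k^{-1}\log_{q_k}p_k.
\]
They satisfy \eqref{eq:call}, since $v_k\in\partial f(q_k)$ and $\mu_k\log_{q_k}p_k-v_k=-\sigma v_k$. For the construction to be consistent, we must show that $q_k$ and $f(q_k)$ can be determined before $e_{k+1},\dots,e_n$ are chosen.

\emph{The case $\nu=1$.} We use the spatial coordinates of the hyperboloid model, in which
\begin{equation}\label{eq:hyp}
\cosh d(x,y)=\sqrt{1+|x|^2}\sqrt{1+|y|^2}-x\cdot y.
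\end{equation}
Linear subspaces are totally geodesic. The distance to $e_j^\perp$ is $h_j(x):=\arsinh|e_j\cdot x|$, which is therefore convex and $1$-Lipschitz. Set
\[
G:=\frac{n\ln(2n)}{t},\qquad \Delta_n:=Gt,\qquad \Delta_k:=\Delta_{k+1}+3G\lambda_k+\ln(2n)\quad(1\le k\le N),
\]
and define
\[
p^*:=\sum_{j=1}^n\sinh(\Delta_j)\,e_j,\qquad f(x):=G\Big(d(x,p^*)+\frac1{2n}\sum_{j=1}^nh_j(x)\Big).
\]
Then $f$ is convex and $\frac32G$-Lipschitz, and
\begin{equation}\label{eq:sharp}
f(x)-f(p^*)\ge\tfrac12G\,d(x,p^*),\qquad\forall x\in\M.
\end{equation}
Thus $S^*=\{p^*\}$. As $p_k\in e_k^\perp$, we also have $d(p_k,p^*)\ge h_k(p^*)=\Delta_k$ for $1\le k\le n$.

Fix $k\le N$, and let $V$ be the span of $p_k,e_1,\dots,e_k$. The vectors $e_j$ with $j>k$ are orthogonal to $V$, and $|p^*|$ is known in advance. By \eqref{eq:hyp}, the restriction of $f$ to $V$ is therefore independent of these vectors. Let $q$ be the minimizer over $V$ of $\Phi:=f+d^2(\cdot,p_k)/(2\lambda_k)$. It suffices to prove that $q$ minimizes $\Phi$ over $\M$.

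From $\Phi(q)\le\Phi(p_k)$ we get $d(q,p_k)\le3G\lambda_k$, and so $d(q,p^*)\ge \Delta_{k+1}+\ln(2n)$. The elementary inequality
\begin{equation}\label{eq:sinh}
\sinh(x+y)\ge e^y\sinh x,\qquad x,y\ge0,
\end{equation}
then gives $\sinh d(q,p^*)\ge2n\sinh \Delta_j$ for all $j>k$.

Decompose a direction as $\xi=\xi'+\xi''$ with $\xi'\in V$ and $\xi''\perp V$. The functions $d^2(\cdot,p_k)$ and $d(\cdot,p^*)$ are smooth near $q$. By \eqref{eq:hyp}, their derivatives at $q$ along $\xi''$ are $0$ and $-(p^*\cdot\xi'')/\sinh d(q,p^*)$, respectively. For $j\le k$, the directional derivatives of $h_j$ along $\xi$ and $\xi'$ coincide. For $j>k$, they equal $|e_j\cdot\xi|$ and $0$. Since $\Phi'(q;\xi')\ge0$, we obtain
\[
\Phi'(q;\xi)=\Phi'(q;\xi')+G\sum_{j>k}\Big(\frac{|e_j\cdot\xi|}{2n}-\frac{\sinh \Delta_j}{\sinh d(q,p^*)}\,e_j\cdot\xi\Big)\ge0.
\]
As $\Phi$ is locally Lipschitz, its directional derivatives along geodesics are the same. By convexity, $q$ is its global minimizer, which proves consistency.

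To conclude, note that $\sinh R=|p^*|\le\sqrt n\,\sinh \Delta_1$. By \eqref{eq:sinh},
\[
R\le \Delta_1+\ln(2n)=4Gt+n\ln(2n)=5Gt.
\]
On the other hand, $d(p_n,p^*)\ge\Delta_n=Gt$. By \eqref{eq:sharp}, we have $f(p_n)-f^*\ge G^2t/2\ge R^2/(50t)$, and every $v\in\partial f(p_n)$ satisfies $\|v\|\ge G/2\ge R/(10t)$.

\emph{The case $\nu=2$.} Here every subgradient is a Busemann subgradient. Put $\omega_j:=\sqrt{\lambda_j}$ for $j\le N$, $\omega_n:=t$ and $\eta_j:=\sum_{i=j}^n\omega_i\in[t,2t]$. Define
\[
\ell_j(x):=\eta_j+\omega_j^{-1/2}\,e_j\cdot x,\qquad f_k:=\max_{1\le j\le k}\ell_j,\qquad f:=\max\{0,f_n\}.
\]
Fix $k\le N$ and let $q:=J_{\lambda_kf_k}(p_k)$, which does not depend on $e_{k+1},\dots,e_n$. The vector $(p_k-q)/\lambda_k$ is a convex combination of the vectors $\omega_j^{-1/2}e_j$ with $j\le k$. Hence
\[
\ell_k(q)\ge\eta_k-\lambda_k/\omega_k=\eta_{k+1}>0,\qquad \ell_j(q)=\eta_j\le\eta_{k+1}\quad(j>k).
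\]
So $f(q)=f_k(q)$. Since $f\ge f_k$, it follows that $q=J_{\lambda_kf}(p_k)$, which proves consistency.

The function $f$ is positive at $0$ and vanishes at $-\sum_j\eta_j\omega_j^{1/2}e_j$. Therefore $f^*=0$ and $0<R^2\le\sum_j\eta_j^2\omega_j\le8t^3$. At the output we have
\[
f(p_n)\ge\ell_n(p_n)=t\ge\frac{R^2}{8t^2}.
\]
As $f(p_n)>0$, every $v\in\partial f(p_n)$ has the form $\sum_j\pi_j\omega_j^{-1/2}e_j$ with $\pi_j\ge0$ and $\sum_j\pi_j=1$. The Cauchy--Schwarz inequality gives $1\le|v|^2\sum_j\omega_j=2t|v|^2$, and so $|v|\ge(2t)^{-1/2}\ge R/(4t^2)$.
\end{proof}

\begin{remark}
The instances above depend on $N$, so there is no conflict with the $o(1/H_N)$ statement in Theorem~\ref{th:main}. Their dimension grows with $N$, and in the hyperbolic one $R$ is of order $N\ln N$. Thus Theorem~\ref{th:lower} concerns guarantees that are uniform in dimension and curvature. For $\nu=1$, the first two bounds in \eqref{eq:anchor} match it up to absolute constants, including the dependence on $\sigma$.
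\end{remark}

\section{Conclusions}\label{sec:concl}

A fixed relative error $\sigma<1$ in the proximal subproblems is compatible with convergence for every convex problem with a solution, on every Hadamard manifold. Neither Busemann subgradients nor convex half-spaces are required. With constant parameters, the optimal rate that is uniform in curvature and dimension is $N^{-1}$ for ordinary subgradients and $N^{-2}$ for Busemann subgradients, both for the subgradient norm and for the optimality gap.

Several questions remain. We have not tried to optimize $C_\sigma$, which is large, and the exact dependence on $\sigma$ of the optimal subgradient bound for $\nu=2$ is not determined here. The convergence proof uses compactness, so it does not cover Hadamard spaces that fail to be locally compact. Finally, our estimates rely on the values of $f$ in an essential way, and they do not apply to general monotone vector fields.

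\end{document}
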